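# PATIENCE DOES NOT HELP: ROBUST FAILURE OF SUPPORT IDENTIFICATION FOR FRANK–WOLFE VARIANTS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a simplex, convergent runs of the away-step and pairwise Frank–Wolfe algorithms identify the support in finite time under strict complementarity. We ask whether this remains true on other polytopes, where the support is the set of vertices in the convex combination kept by the algorithm. We show that it can fail for open sets of strongly convex quadratic objectives and initial weights, although strict complementarity holds and the optimal face is identified. For the away-step variant with exact line search, this happens on every polytope with a nontriangular two-dimensional face. It also happens on the $\ell_1$-ball in every dimension $m\ge3$, with a long-run fraction of drop steps that can approach the universal upper bound $1/2$ as $m$ grows. For the same method, simplices are the only polytopes none of whose projective images exhibits such a failure. With Armijo line search, this characterization holds in dimension at least three. For the pairwise variant, we give four-dimensional examples for both line searches.

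**Key words.** support identification, Frank–Wolfe algorithm, drop steps, strict complementarity, lower bounds

**AMS subject classifications.** 65K05, 90C20, 90C25, 52B11

## 1. Introduction

The away-step [14] and pairwise [10, 11] variants of the Frank–Wolfe algorithm, abbreviated AFW and PFW, minimize a function over a polytope while storing each iterate as a convex combination of vertices. The vertices with positive weight form the *support*. The support is often the desired output, and it is the set over which a faster method can take over. It is therefore natural to ask whether it eventually stops changing.

Finite identification of faces is classical for projected gradient methods [6]. For away steps it goes back to Guélat and Marcotte [9]. Bomze, Rinaldi, and Rota Bulò [4] proved that convergent runs of AFW and PFW on the simplex, with exact or Armijo line search, identify the support under strict complementarity. They observed that this hypothesis is generic, and also that a problem over any polytope can be rewritten over the simplex of vertex weights.

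Later results for polytopes stop short of identifying the support. The support is eventually contained in the optimal face, with explicit bounds on the waiting time [5, 8], and its convex hull eventually contains the minimizer [7]. Additional pivoting can limit its size [1, 13]. A vertex leaves the support through a *drop step*, and asymptotically at most half of the iterations of AFW are of this kind [10]. Modified methods avoid the cost of such steps [12]. The closest negative results we know concern different questions: the dependence on the dimension in an initial phase [8], and nonconvergence of the classic Frank–Wolfe iterates [3].

We show that generic support identification does not carry over from simplices to polytopes. Let $\tau(P)$ be the supremum of the long-run fractions of drop steps that occur throughout some open set of strongly convex quadratics and initial weights on $P$, under strict complementarity (Definition 3.1). If $\tau(P)>0$, then the support changes forever on an open set of instances. By [4], $\tau$ vanishes on simplices. For AFW with exact line search we prove the following.

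1. If $P$ has a two-dimensional face other than a triangle, then $\tau(P)\ge 1/4$. In particular, a simple polytope has $\tau(P)=0$ only if it is a simplex.
2. The $\ell_1$-ball of dimension $m\ge3$ has $\tau\ge \frac12-\frac1{2m-2}$, attained in the limit by instances with interior minimizers. So the bound $1/2$ of [10] cannot be lowered, even for generic instances and after the optimal face has been found.
3. Every polytope other than a simplex has a projective image with $\tau>0$. Hence no condition on the face lattice, other than being a simplex, guarantees generic support identification.

The third statement also holds for Armijo line search with any fixed parameters, in dimension at least three. For PFW, with either line search, we construct a four-dimensional polytope with six vertices and $\tau>0$.

Section 2 fixes the setting. Section 3 describes the algorithms and a limit scheme that governs them near a minimizer. The results above are proved in section 4, and section 5 concludes. Two geometric lemmas are deferred to the appendix.

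## 2. Preliminary analysis of the problem

Let $P$ be a polytope with vertex set $V$, and let $\mathcal Q$ be the set of strongly convex quadratic functions on its affine hull. For $h\in\mathcal Q$ we consider

$$\min_{y\in P}h(y),$$

with unique solution $y^*$. The algorithms work with weight vectors $x$ in the probability simplex $\Delta\subset\mathbb R^V$, representing $y=\sum_v x_vv$. We write $S_k=\{v: x^k_v>0\}$ for the support of the $k$th iterate, and

$$V^*=\{v\in V:\nabla h(y^*)^\top(v-y^*)=0\}.$$

As in [7, 8], *strict complementarity* means that $y^*$ lies in the relative interior of the face $\operatorname{conv}V^*$.

For AFW and PFW with exact or Armijo line search, every accumulation point of $(x^k)$ is stationary [4, Theorems 4.1 and 4.2]. Moreover, if $x^k\to\bar x$, then by [4, Theorem 4.7]

$$\operatorname{supp}\bar x\subseteq S_k\subseteq V^*\quad\text{for all large }k. \tag{2.1}$$

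**Observation 2.1.** If $P$ is a simplex and strict complementarity holds, then every run either stops or has $S_k=V^*$ for all large $k$. Indeed, $y^*$ has a unique weight vector $\bar x$, so $x^k\to\bar x$, and $\operatorname{supp}\bar x=V^*$.

On other polytopes, $y^*$ may have many weight vectors, and the algorithm decides which one is approached. It can choose one for which the two ends of (2.1) differ. We will see that it can do so robustly, while moving between them forever.

## 3. Frank–Wolfe variants for minimization over a polytope

### 3.1. Search directions

At a nonoptimal iterate $y$ with weights $x$, support $S$, and gradient $g$, choose

$$b\in\operatorname*{Argmin}_{v\in V}g^\top v,\qquad a\in\operatorname*{Argmax}_{v\in S}g^\top v .$$

The next iterate is $y+\alpha d$, where $0<\alpha\le\alpha_{\max}$ and the step is one of the following.

| step | vertices used | $d$ | $\alpha_{\max}$ | new weights |
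|---|---|---|---|---|
| forward | $b$ | $b-y$ | $1$ | $x+\alpha(e_b-x)$ |
| away | $a$ | $y-a$ | $x_a/(1-x_a)$ | $x+\alpha(x-e_a)$ |
| pairwise | $a,b$ | $b-a$ | $x_a$ | $x+\alpha(e_b-e_a)$ |

AFW takes whichever of the first two has the larger slope $\sigma=-g^\top d$. PFW takes the third. Ties are broken arbitrarily. A *drop step* is an away or pairwise step with $\alpha=\alpha_{\max}$; it removes $a$ from the support.

### 3.2. Step sizes

Let $\kappa=d^\top\nabla^2h\,d$. Exact line search takes $\alpha=\min\{\alpha_{\max},\sigma/\kappa\}$. The Armijo rule of [4], with parameters $\delta\in(0,1)$ and $\gamma\in(0,\frac12)$, takes the first of $\alpha_{\max},\delta\alpha_{\max},\dots$ that decreases $h$ by at least $\gamma\alpha\sigma$. For a quadratic, this test reads $\alpha\le2(1-\gamma)\sigma/\kappa$. Both rules therefore satisfy

$$\alpha=\alpha_{\max}\le\omega_+\frac\sigma\kappa,\qquad\text{or}\qquad \alpha<\alpha_{\max}\ \text{ and }\ \omega_-\frac\sigma\kappa\le\alpha\le\omega_+\frac\sigma\kappa . \tag{3.1}$$

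Here $\omega_\pm=1$ for exact line search, while $\omega_+=2(1-\gamma)<2$ and $\omega_-=\delta\omega_+$ for the Armijo rule. Each step decreases $h$ by at least $(1-\omega_+/2)\alpha\sigma$.

**Definition 3.1.** Fix a variant and a line search. Let $D_k$ be the number of drop steps among the first $k$ iterations, with $D_k$ constant once a run has stopped. Then $\tau(P)$ is the supremum of all $\theta>0$ for which there is a nonempty open set of pairs $(h,x^0)\in\mathcal Q\times\Delta$ on which strict complementarity holds and every run satisfies

$$\liminf_{k\to\infty}D_k/k\ge\theta .$$

If there is no such $\theta$, we put $\tau(P)=0$.

The number $\tau(P)$ is an affine invariant, and it is zero for simplices by Observation 2.1. In AFW, a drop step shrinks the support by one and any other step enlarges it by at most one. Hence $\tau(P)\le1/2$ for AFW, which is the count in [10].

### 3.3. A limit scheme

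Our objectives will be almost flat along a direction $q$, so that the scale of the problem hardly changes in one step. Some vertices, called *heavy*, will have weights much larger than the gradient. The remaining *light* vertices will have weights at most comparable to it.

A *model* consists of the following data:

- a finite set $V=B\cup L$, partitioned into heavy and light labels;
- vectors $u_v\in\mathbb R^m$, $v\in V$, such that the heavy ones span $\mathbb R^m$ and have $0$ in their convex hull;
- a positive semidefinite matrix $H$ whose kernel is a line $\mathbb Rq$.

The directions of the model are $u_b$ and $-u_a$ for AFW, and $u_b-u_a$ for PFW. We require $Hd\ne0$ for every nonzero direction $d$.

A *state* is a triple $(g,A,z)$ with $g^\top q=-1$, $A\subseteq L$, and $z\in\mathbb R_+^A$. Zero weights in $z$ are allowed. We regard the state space as the disjoint union of one component for each $A$.

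A step of the model selects $b$, $a$, and $d$ as in section 3.1, with vertices $u_v$, current point $0$, and support $B\cup A$. Its slope satisfies

$$\sigma=-g^\top d\ge\max_{v\in B}|g^\top u_v|\ge c\|g\|\ge c/\|q\| \tag{3.2}$$

for a constant $c>0$. In particular, $\kappa=d^\top Hd>0$. The step is of one of two kinds.

- In a *regular step*, $\omega_-\sigma/\kappa\le\alpha\le\omega_+\sigma/\kappa$. If it uses $a\in A$, then also $\alpha\le z_a$.
- A *drop step* uses $a\in A$, has $\alpha=z_a\le\omega_+\sigma/\kappa$, and removes $a$ from $A$.

The new gradient is $g+\alpha Hd$. If a light label $a$ is used, it loses weight $\alpha$. If a light label $b$ is used, it gains weight $\alpha$ and is included in $A$. An *orbit* is any sequence of such steps.

For $\theta>0$, a *$\theta$-trap* is a compact set $C$ of states with two properties. First, it contains a state with $A=L$. Second, there is an $N$ such that every orbit starting in $C$ is, at some time $1\le k\le N$, in the interior of $C$ after having made at least $\theta k$ drop steps.

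Finally, let $G_j\subset\mathbb R^m$ be polytopes with vertices $v^{(j)}$ labeled by $v\in V$. Let $p_j$ be an interior point of the convex hull of the heavy vertices of $G_j$. We say that $(G_j,p_j)$ *realizes* the model if $v^{(j)}-p_j\to u_v$ for all $v$.

**Proposition 3.2.** (a) *Suppose that a model has a $\theta$-trap and is realized by $(G_j,p_j)$. Then, for all large $j$, every polytope $P$ having $G_j$ as a face satisfies $\tau(P)\ge\theta$.*

(b) *Consider AFW, with $G_j$ the $\ell_1$-ball, $u_v=v$, and $L$ a nonempty proper subset of $\{e_1,\dots,e_m\}$. Let $\pi=\sum_{v\in L}v$ and $p_j=-\pi/j$ for $j>m$. Then in* (a) *it suffices to check the trap property for orbits obeying the following rule:*

$$\text{if }e_i\in L\text{ and }g_i\,g^\top\pi>0,\text{ then }-e_i\text{ is used only when }g_i>0\text{ and }e_i\notin A. \tag{3.3}$$

*Proof.* Let $C$ be the trap. Suppose that, for infinitely many $j$, some polytope $P_j$ with face $G_j$ has $\tau(P_j)<\theta$. Choose coordinates $(y,y')$ in which $G_j$ spans $\{y'=0\}$, and a linear function $\lambda(y')$ that is positive at all vertices outside $G_j$. Put $H_j=H+\mathrm{Id}/j$ and

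$$h_j(y,y')=\tfrac12(y-p_j)^\top H_j(y-p_j)+\tfrac12\|y'\|^2+\lambda(y').$$

This function and all nearby quadratics satisfy strict complementarity, with optimal face $G_j$.

For an iterate in $G_j$, let $g^k$ denote the gradient of the objective restricted to $\{y'=0\}$. If $\rho_k=-q^\top g^k$ is positive, define the *rescaled state*

$$\xi^k=\big(g^k/\rho_k,\ S_k\cap L,\ (x^k_v/\rho_k)_{v\in S_k\cap L}\big).$$

*Step 1: the open set.* We construct a nonempty open set $U_j$ of pairs $(h,x^0)$ such that every run from $U_j$ has the following properties for some $k_0$.

(i) From $k_0$ on, it is a run on $G_j$ for a quadratic whose Hessian is within $2/j$ of $H$.

(ii) For $k\ge k_0$, we have $B\subseteq S_k$, $\|y^k-p_j\|\le j^{-2}$, and $\|g^k\|\le j^{-1}\min_{v\in B}x_v^k$.

(iii) The state $\xi^{k_0}$ is defined and lies within $1/j$ of $C$.

In this step $j$ is fixed, and constants may depend on it. Let $\bar x$ represent $p_j$ with support exactly $B$, and let $(g,L,z)\in C$. The heavy vertices affinely span $\mathbb R^m$. Hence, for small $\rho>0$, there is a weight vector $x(\rho)=\bar x+O(\rho)$ on $G_j$ that has light weights $\rho z$ and represents $p_j+\rho H_j^{-1}g$. We first choose $\rho$ small. We then let $U_j$ consist of the pairs with $x^0>0$ in a sufficiently small neighborhood of $(h_j,x(\rho))$.

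By descent and strong convexity, all iterates stay within $O(\rho)$ of $(p_j,0)$. There, the derivative of $h$ toward a vertex of $G_j$ is $O(\rho)$, while the derivative toward any other vertex exceeds a positive constant. So $b$ always lies in $G_j$. As long as an outside vertex is in the support, the step takes weight from such a vertex. These weights are arbitrarily small, so (3.1) forces a drop step.

After a fixed number $k_0$ of steps, the support is thus the vertex set of $G_j$. Moreover, $x^{k_0}\to x(\rho)$ as $(h,x^0)\to(h_j,x(\rho))$. This gives (i) and (iii).

For $k\ge k_0$, let $\varepsilon_k$ be the optimality gap. The iterates stay away from the boundary of $G_j$, so $\sigma_k\ge c_1\|g^k\|\ge c_2\sqrt{\varepsilon_k}$. Since $\varepsilon_k-\varepsilon_{k+1}\ge(1-\omega_+/2)\alpha_k\sigma_k$, we get

$$\alpha_k\le c_3\big(\sqrt{\varepsilon_k}-\sqrt{\varepsilon_{k+1}}\big),\qquad\text{and hence}\qquad\sum_{k\ge k_0}\alpha_k=O(\rho).$$

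No weight changes by more than $\alpha_k$ in step $k$. Therefore $x^k=\bar x+O(\rho)$ and $g^k=O(\rho)$ for all $k\ge k_0$, which gives (ii).

*Step 2: return to the trap.* We claim that the following holds for all large $j$. Whenever a run from $U_j$ has $\xi^k$ within $1/j$ of $C$, with $k\ge k_0$, there is $1\le l\le N$ such that $\xi^{k+l}\in C$ and at least $\theta l$ of these $l$ steps are drop steps.

Otherwise, take counterexamples with $j\to\infty$. Along a subsequence, their initial rescaled states converge to a state in $C$. We show that whenever the rescaled states converge, their successors converge along a further subsequence to the result of a model step.

Write $\rho$ for the current scale. By (ii), $\rho\to0$. The gradient is nonzero at an interior point of $G_j$, so the algorithm does not stop. Pass to a subsequence on which $a$, $b$, the type of step, and whether it is maximal are all constant. The directions then converge to a direction $d$ that the model may select at the limit state. By (3.2) and (i), the slopes divided by $\rho$ and the curvatures have positive limits $\sigma$ and $\kappa$. By (3.1), we may assume that the step sizes divided by $\rho$ converge to some $\alpha$.

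If the step takes weight from a light vertex $a$, then $\alpha_{\max}/\rho\to z_a$. In all other cases, $\alpha_{\max}/\rho\to\infty$ by (ii). Thus nonmaximal steps give regular steps of the model, and maximal steps are drop steps and give drop steps of the model.

The new gradients divided by $\rho$ tend to $g+\alpha Hd$. Since $Hq=0$, the ratio of consecutive scales tends to one. The factors by which AFW multiplies all weights also tend to one. So the new rescaled states converge to the successor state in the model.

Repeating this argument $N$ times yields an orbit starting in $C$. At some time $l\le N$, it is interior to $C$ after at least $\theta l$ drop steps. The same is then true of the counterexamples with large $j$, which proves the claim.

By (iii), the claim can be applied indefinitely. It gives $\liminf D_k/k\ge\theta$ throughout $U_j$, contradicting $\tau(P_j)<\theta$. This proves (a).

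For (b), we check that the limit orbits in Step 2 obey (3.3). Suppose that $g_i\,g^\top\pi>0$ at a limit state. Since $y=-\pi/j+O(j^{-2})$, the actual gradient $\hat g$ satisfies $\hat g_i\,\hat g^\top y<0$ for large $j$. Then $\hat g^\top(e_i-y)$ has the sign of $g_i$ and a larger modulus than $\hat g^\top(-e_i-y)$. If $g_i<0$, the forward step to $e_i$ is therefore steeper than any step using $-e_i$. If $g_i>0$ and $e_i\in A$, the same is true of the away step from $e_i$. ∎

The next result produces traps without following individual orbits, which is useful for the Armijo rule. Its boundedness argument is in the spirit of the perceptron cycling theorem [2].

**Proposition 3.3.** *Consider a model for AFW, or a model for PFW with $|L|=1$. Suppose that there are linear functions $\ell,\psi$ with $\ell(q)<0<\psi(q)$ such that*

(a) *every step from a state with $A\ne\emptyset$ changes the total light weight by $\ell(\alpha d)$;*

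(b) *if a step from a state with $A=\emptyset$ has $\psi(d)>0$, then $A\neq\emptyset$ after this step or the next.*

*Then the model has a $\theta$-trap for some $\theta>0$. The same holds when all orbits are restricted by* (3.3).

*Proof.* Along an orbit, put

$$r_k=\sum_{i<k}\alpha_id^i,\qquad T_k=\frac{q^\top r_k}{\|q\|^2},\qquad E_k=E(g^k),$$

where $E(g)=g^\top H^+g$ and $H^+$ is the pseudoinverse. The function $E$ is coercive on the hyperplane $g^\top q=-1$. Using $H^+H=\mathrm{Id}-qq^\top/\|q\|^2$, we obtain

$$
\begin{aligned}
E_{k+1}-E_k&=2(T_{k+1}-T_k)-\alpha_k(2\sigma_k-\alpha_k\kappa_k)\\
&\le2(T_{k+1}-T_k)-(2-\omega_+)\alpha_k\sigma_k .
\end{aligned}\tag{3.4}
$$

We have $T_{k+1}-T_k=O(\alpha_k)$. By (3.2), there is therefore an $R_0$ such that, when $E\ge R_0$, no step increases $E$ and a regular step decreases it by at least one. Choose $R\ge R_0$ so that one step from $\{E\le R_0\}$ ends in $\{E\le R\}$. Then $\{E\le R\}$ and $\{E\le R+1\}$ are invariant. Any $|L|+1$ consecutive steps include a regular one, so $|L|+1$ steps lead from the second set into the first.

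Let $C$ consist of all states with $A=\emptyset$ and $E\le R+1$, together with one state $(g,L,0)$ with $E\le R$. The following estimates are uniform over orbits starting in $C$.

Gradients and step sizes are bounded. Since $H(r_k-r_l)=g^k-g^l$, we have

$$r_k-r_l=(T_k-T_l)q+O(1).$$

In regular steps, $\alpha_k\sigma_k$ is bounded away from zero. Summing (3.4) thus gives $T_k-T_l\ge c'(k-l)-O(1)$ for $k\ge l$, with $c'>0$.

Since $\psi(q)>0$, every sufficiently long window contains a step with $\psi(d)>0$. By (b), we have $A\ne\emptyset$ at some bounded time $k_1\ge|L|+1$. The total light weight at that time is bounded. By (a) and $\ell(q)<0$, it would become negative within a further bounded time if $A$ stayed nonempty. So $A$ is emptied by a drop step at a time at most some $N$. The state is then interior to $C$, and we may take $\theta=1/N$. ∎

## 4. Nonidentification results

### 4.1. Exact line search and two-dimensional faces

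We begin with an example that shows the mechanism. It is well conditioned and starts at a vertex.

**Example 4.1.** Let $P=[0,1]^2$, with vertices $O=(0,0)$, $J=(1,0)$, $K=(1,1)$, and $I=(0,1)$. For small $\varepsilon>0$, let

$$h(y)=\tfrac12(y-y^*)^\top\begin{bmatrix}1&1\\1&2\end{bmatrix}(y-y^*),\qquad y^*=(\varepsilon,\tfrac14).$$

Start AFW with exact line search at $I$. The first step moves toward $O$ and ends at $(0,\frac14+\frac\varepsilon2)$, with gradient $(-\varepsilon/2,0)$. All later iterates are within $O(\varepsilon)$ of $(0,\frac14)$, so the weight of $I$ stays near $\frac14$. Up to a common positive factor and errors of order $\varepsilon$, the gradients then run through

$$(-29,0)\xrightarrow{\text{to }K}(-15,20)\xrightarrow{\text{to }J}(9,36)\xrightarrow{\text{drop }K}(-5,16)\xrightarrow{\text{from }I}(-13,0).$$

The selected slopes are $29,20,36,12$, and the best steps of the other type have slopes $0,15,9,9$. In these units, $K$ receives weight $8$. The line minimizer in the third step is $8\cdot36/29>8$, so that step drops $K$.

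The only close comparison is between $K$ and $J$ at the start of a cycle. There, $g^\top(I-y)=0$, so $g_2=g_1y_1/(1-y_2)$, and $K$ wins whenever $y_1>0$. This holds forever once $J$ has been used. The first cycle starts with $y_1=0$ and a tie. If $J$ is chosen then, the gradients run through $(-5,0)\to(1,4)\to(-1,0)$, the second step being away from $I$, and the cycle starts with $y_1>0$.

The identity $g^\top(I-y)=0$ also prevents errors from accumulating between cycles. Hence $K$ is dropped every fourth iteration, forever. The same reasoning applies to all quadratics sufficiently close to $h$.

Every polygon other than a triangle carries a cycle of this kind.

**Theorem 4.2.** *Consider AFW with exact line search. If $P$ has a two-dimensional face that is not a triangle, then $\tau(P)\ge1/4$.*

*Proof.* Let $G$ be that face. For an interior point $p$ of $G$, put $u_v=v-p$ and $[v,w]=\det(u_v,u_w)$. We take $p$ *generic*, meaning that for each vertex $c$ the numbers $|[c,v]|$ are pairwise distinct as $v$ ranges over the vertices. Since no vertex is the midpoint of two others, this excludes only finitely many lines.

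We will find $p$, a set $B_0$ of vertices with $p\in\operatorname{int}\operatorname{conv}B_0$, and distinct vertices $I,J\in B_0$ and $K\notin B_0$ with the properties below. Let $g_I,g_K,g_J$ be orthogonal to $u_I,u_K,u_J$, respectively, with signs fixed by $g_I^\top u_J<0$, $g_K^\top u_J<0$, and $g_J^\top u_K>0$. At the point $p$, AFW should select

- (C1) the forward step to $K$, for gradient $g_I$ and support $B_0$;
- (C2) the forward step to $J$, for gradient $g_K$ and support $B_0\cup\{K\}$;
- (C3) the away step from $K$, for gradient $g_J$ and support $B_0\cup\{K\}$;
- (C4) a step using $I$, for gradient $g_J$ and support $B_0$.

By genericity, these selections involve no ties.

*Step 1: the four conditions suffice.* Choose linear coordinates with $u_J=(1,0)$ and $u_K$ in the upper half-plane. For small $\eta>0$, let

$$H=(\eta,1)(\eta,1)^\top,\qquad q=(1,-\eta).$$

Then $Hu_v\ne0$ for all $v$. A regular step using $c$ ends at the unique gradient $g_c(\eta)$ satisfying $g^\top q=-1$ and $g^\top u_c=0$. As $\eta\to0$, the vectors $g_I(\eta)$ and $g_K(\eta)$ converge to positive multiples of $g_I$ and $g_K$, whereas $g_J(\eta)=(0,1/\eta)$.

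Start at $g_I(\eta)$, with $B_0$ heavy and $K$ light and absent. By (C1), the vertex $K$ receives a weight of order one. By (C2), the next step leads to $g_J(\eta)$. By (C3), the away step from $K$ follows. A regular step would have length of order $1/\eta$, so this is a drop step, and it ends at $\hat g=(0,1/\eta)+O(1)$. By (C4), the next step returns to $g_I(\eta)$. It also does so from every gradient near $\hat g$.

Now consider a vertex $v\notin B_0\cup\{K\}$. Declare it light if $g^\top u_v$ exceeds the selected slope at one of these four states, and heavy otherwise. By genericity, equality does not occur for small $\eta$. So the added heavy vertices do not affect the cycle.

From the state $(\hat g,L,0)$, the orbit makes the same four steps, interspersed with drop steps of length zero, and returns to $\hat g$ with $A=\emptyset$. This initial state, together with a small closed interval of states around $\hat g$ with $A=\emptyset$, is therefore a $\frac14$-trap. Proposition 3.2, with $G_j=G$ and $p_j=p$, gives $\tau(P)\ge\frac14$.

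*Step 2: parallelograms.* Use the square and the labels of Example 4.1, with $B_0=\{O,I,J\}$ and $p=(\frac1{10},\frac15)$. Up to positive factors, the values $g^\top u_v$ are as follows.

| | $O$ | $J$ | $K$ | $I$ |
|---|---|---|---|---|
| $g_I$ | $1$ | $-7$ | $-8$ | $0$ |
| $g_K$ | $-1$ | $-9$ | $0$ | $8$ |
| $g_J$ | $-2$ | $0$ | $9$ | $7$ |

Conditions (C1)–(C4) hold strictly, so they also hold at a nearby generic point.

*Step 3: all other polygons.* Number the vertices $w_0,\dots,w_{n-1}$ and choose coordinates as in Lemma A.1. We identify vertices with their indices. Take $p$ generic, interior to the triangle $w_0w_1w_2$, and very close to $w_0$. Then $[i,j]>0$ for $1\le i<j\le n-1$, and each of these numbers exceeds every $|[0,l]|$. For $1\le i<j<k<l\le n-1$, the Plücker identity gives

$$[i,k][j,l]=[i,j][k,l]+[i,l][j,k], \tag{4.1}$$

with all terms positive.

For $1\le i\le n-2$, let $i^+$ maximize $[i,\cdot]$. For $2\le i\le n-1$, let $i^-$ maximize $[\cdot,i]$. Then $i^+>i$ and $1\le i^-<i$.

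Both maps are nondecreasing. Indeed, a violation would give $i<j<k<l$ with either $i^+=l$ and $j^+=k$, or $k^-=j$ and $l^-=i$. In both cases $[i,l][j,k]>[i,k][j,l]$, contrary to (4.1). Hence

$$\Phi(i)=((i^-)^+)^-$$

is a nondecreasing map from $\{2,\dots,n-1\}$ to $\{1,\dots,n-2\}$.

We show that $\Phi(2)\ge2$. Clearly $2^-=1$. Let $t$ be as in Lemma A.1, and note that both coordinates of $p$ are positive. Since $p$ is close to $w_0$, the vertex $1^+$ has maximal ordinate. If there are two such vertices, then $w_{t+1}-w_t=(-\lambda,0)$ with $\lambda>0$, and $[1,t+1]-[1,t]=-\lambda p_2<0$. Thus $1^+=t$.

By Lemma A.1, some $1<i<t$ has $w_i-w_1=(\mu,\nu)$ with $\mu\ge0$ and $\nu>0$. Then

$$[i,t]-[1,t]=\mu(1-p_2)+\nu p_1>0,$$

so $\Phi(2)=t^-\ge2$.

Iterating $\Phi$ from $2$ therefore reaches a fixed point $J\ge2$. Put

$$I=J^-,\qquad K=I^+,\qquad B_0=\{0,\dots,J\}.$$

Then $K^-=J$, $1\le I<J<K$, and $p\in\operatorname{int}\operatorname{conv}B_0$. The maximizing properties give

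$$[I,J]<[I,K]<[J,K].$$

For $1\le i<I$, identity (4.1) yields

$$[i,I][J,K]<[i,J][I,K]<[I,J][J,K],$$

so $[i,I]<[I,J]$.

Up to positive factors, $g_I,g_K,g_J$ act as $[\cdot,I]$, $[K,\cdot]$, and $[J,\cdot]$. The vertex $0$ never competes, because its slopes are too small.

For $g_I$, the best forward step goes to $K$ with slope $[I,K]$, which exceeds every away slope $[i,I]$. This is (C1). For $g_K$, the best forward step goes to $J$, and none of $1,\dots,J,K$ has a positive away slope. This is (C2). For $g_J$, the best forward step goes to $I$ with slope $[I,J]$. None of $1,\dots,J$ has a positive away slope, while $K$ has away slope $[J,K]>[I,J]$. This gives (C3) and (C4). ∎

The theorem covers every product of two polytopes of positive dimension, and in particular cubes of dimension at least two. It also covers Birkhoff polytopes of order at least four, which have square faces.

### 4.2. The fraction of drop steps can approach one half

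All proper faces of the $\ell_1$-ball are simplices, so Theorem 4.2 does not apply to it in dimension three or more. We now let two coordinates drive all the others, so that many vertices enter and leave in every round.

**Theorem 4.3.** *Consider AFW with exact line search. If $P$, or a face of $P$, is affinely equivalent to the $\ell_1$-ball of dimension $m\ge3$, then*

$$\frac12-\frac1{2m-2}\le\tau(P)\le\frac12 .$$

*Proof.* Only the lower bound needs proof. We use Proposition 3.2(b) with $L=\{e_3,\dots,e_m\}$. Every step of this model moves along a coordinate with largest $|g_i|$.

Fix $0<\varepsilon\le\frac14$. For $M$ large in terms of $m$ and $\varepsilon$, define $H$ by

$$r^\top Hr=(r_1-r_2)^2+\frac1M\sum_{i\ge3}\big(Mr_i-3r_1+(3+\varepsilon)r_2\big)^2 .$$

Its kernel is spanned by $q=(1,1,-\varepsilon/M,\dots,-\varepsilon/M)$. For $i\ge3$,

$$He_i=Me_i-3e_1+(3+\varepsilon)e_2,$$

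and $H_{11},H_{22}=1+O(1/M)$. All gradients below are bounded. Hence a step along a coordinate $i\ge3$ changes $g_1$ and $g_2$ by $O(1/M)$, and it changes no other coordinate except $g_i$. Also, $g_1+g_2=-1+O(1/M)$.

Let $C_0$ consist of the states with $A=\emptyset$, $|g_2|\le\varepsilon/10$, and $0\le g_i\le2$ for all $i\ge3$. From $C_0$, every orbit performs the following *round*, in which $i$ ranges over $3,\dots,m$.

1. Some coordinates with $g_i>\frac12$ may be *reset* to zero by forward steps to $-e_i$. Let $\lambda_i$ be the value of $g_i$ when coordinate $1$ is selected. Then $0\le\lambda_i\le|g_1|$.

2. A step along $e_1$ follows, with length $\alpha$ satisfying $|\alpha-1|\le\varepsilon/10+O(1/M)$. It gives $g_1=0$, $g_2=-1+O(1/M)$, and $g_i=\lambda_i-3\alpha<-\frac32$.

3. The next $m-2$ steps treat each coordinate $i$ once. By (3.3), they are forward steps to the vertices $e_i$. They give $g_i=0$ and $z_{e_i}=(3\alpha-\lambda_i)/M$.

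4. A step along $e_2$ follows, with length $\alpha'=1+O(1/M)$. It gives $g_2=0$ and $g_i=(3+\varepsilon)\alpha'$.

5. Put $\beta=(3+\varepsilon)\alpha'-3\alpha$, so that $\varepsilon/2\le\beta\le2\varepsilon$. Then $z_{e_i}<g_i/M$. By (3.3), each $e_i$ is now dropped, leaving $g_i=\lambda_i+\beta\in(0,2)$. The coordinates not yet treated exceed $2$, so these $m-2$ drop steps are consecutive.

The round ends with $A=\emptyset$ and $g_2=O(1/M)$, hence in the interior of $C_0$.

Apart from resets, a round has $2m-2$ steps, of which $m-2$ are drop steps. Between two resets of the same coordinate, its value must grow from $0$ to more than $\frac12$, gaining at most $2\varepsilon$ per round. Thus $n$ rounds contain $(m-2)n$ drop steps among at most

$$(2m-2)n+(m-2)(1+4\varepsilon n)$$

steps.

Add to $C_0$ the state $(g,L,0)$ with $g_2=0$ and $g_i=\frac32$ for all $i\ge3$. From this state, at most $2(m-2)$ resets and drop steps of length zero lead into $C_0$. Given $0<\theta<(m-2)/(2m-2)$, we obtain a $\theta$-trap by taking $\varepsilon$ small and $n$ large. ∎

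### 4.3. Armijo line search and a characterization of simplices

A *projective image* of $P$ is its image under a projective transformation whose denominator does not vanish on $P$. It has the same face lattice as $P$.

**Theorem 4.4.** *Consider AFW with exact line search, or with Armijo line search for any fixed $\delta\in(0,1)$ and $\gamma\in(0,\frac12)$.*

(a) *Every polytope of dimension at least three that is not a simplex has a projective image with $\tau>0$.*

(b) *The $\ell_1$-ball of dimension at least three has $\tau>0$.*

*Proof.* We first construct the vectors $u_v$ for (a). Let $G$ be a face of $P$ of smallest dimension $m$ among those that have dimension at least three and are not simplices. Its faces of dimension $m-2$ are simplices. By Lemma A.2, $G$ has facets $F,F'$ meeting in such a face $R$, and a vertex $w$ outside $F\cup F'$.

Put the origin at a vertex of $F\setminus R$. Choose coordinates $y_1,\dots,y_n$ on the affine hull of $P$ such that the vertices of $R$ are $e_1,\dots,e_{m-1}$, the face $G$ spans the first $m$ coordinates, and $y_m\ge0$ on $G$. Let $\chi$ be an affine function that vanishes on $R$ and is positive on $P\setminus R$.

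On the affine hull of $G$, both $y_m$ and $\chi$ factor through the two-dimensional quotient by the affine hull of $R$. In this quotient, $G$ generates a pointed cone whose extreme rays come from $F$ and $F'$. The ratio $y_m/\chi(y)$ increases strictly from zero as one passes from the first ray to the second. We scale $\chi$ so that its maximum is one.

Consider the projective transformations

$$\Pi_j(y)=\frac{(y_1/j,\dots,y_{m-1}/j,\ y_m,\dots,y_n)}{\chi(y)+1/j}.$$

They fix $e_1,\dots,e_{m-1}$. For every other vertex $v$ of $G$,

$$\Pi_j(v)\to\vartheta_ve_m,\qquad\vartheta_v=v_m/\chi(v)\in[0,1].$$

Let $u_v=\lim_j\Pi_j(v)$. Declare the vertices with $\vartheta_v=1$ light, and all others heavy. The heavy vectors include $0,e_1,\dots,e_{m-1}$ and $\vartheta e_m$, where $\vartheta=\vartheta_w\in(0,1)$. Put $G_j=\Pi_j(G)$, and choose $p_j\to0$ interior to the convex hull of its heavy vertices.

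For (b), use the setting of Proposition 3.2(b) with $L=\{e_m\}$, and put $\vartheta=1$.

In both cases, every direction is a multiple of a coordinate vector. A step along $+e_m$ is a forward step to a light vertex. If $A\ne\emptyset$, a step along $-e_m$ is an away step from a light vertex. In (a), this holds because the light vectors are the longest on that axis. In (b), it follows from (3.3). Thus condition (a) of Proposition 3.3 holds with $\ell(r)=r_m$.

Choose $M$ with $\omega_-M>3+1/\vartheta$, and define

$$r^\top Hr=(r_1-r_2-Mr_m)^2+(r_2+2Mr_m)^2+\sum_{2<i<m}r_i^2 .$$

The kernel is spanned by $q=(M,2M,0,\dots,0,-1)$. With $\psi(r)=r_1$, we have $\ell(q)<0<\psi(q)$.

A step with $\psi(d)>0$ has $d=e_1$ and $\kappa=1$, and it is regular. Before this step, the selection rule gives $|g_i|\le\sigma$ for $i<m$, and $g_m\le\sigma/\vartheta$. Since $He_1=e_1-e_2-Me_m$, after the step we have

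$$|g_i|\le3\sigma\quad(i<m),\qquad g_m\le(1/\vartheta-\omega_-M)\sigma<-3\sigma .$$

The next step is therefore along $+e_m$, and it adds a light vertex. This verifies condition (b) of Proposition 3.3. The theorem now follows from Proposition 3.2. ∎

**Corollary 4.5.** *For AFW with exact line search, the following statements hold.*

(a) *A polytope is a simplex if and only if all its projective images have $\tau=0$.*

(b) *A simple polytope $P$ is a simplex if and only if $\tau(P)=0$.*

*In dimension at least three, statement* (a) *also holds for Armijo line search with any fixed parameters.*

*Proof.* Statement (a) and the last assertion follow from Observation 2.1 and Theorem 4.4, together with Theorem 4.2 for polygons.

For (b), let $P$ be simple with $\tau(P)=0$. Any two edges at a vertex lie in a two-dimensional face, which is a triangle by Theorem 4.2. So the neighbors of every vertex are pairwise adjacent, and the connected graph of $P$ is complete. Every vertex has degree $\dim P$, so $P$ has $\dim P+1$ vertices. The converse is Observation 2.1. ∎

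### 4.4. The pairwise variant

For PFW, it is enough to add one vertex just outside a facet of a simplex.

**Theorem 4.6.** *Consider PFW with exact line search, or with Armijo line search for any fixed parameters. Let $c=\frac14(1,1,1,1)$. For all large $j$, the polytope*

$$G_j=\operatorname{conv}\{0,e_1,e_2,e_3,e_4,(1+1/j)c\}\subset\mathbb R^4$$

*has $\tau(G_j)>0$.*

*Proof.* Take heavy vectors $0,e_1,e_2,e_3,c$ and the light vector $e_4$. These are realized by $G_j$ with suitable $p_j\to0$.

The vectors $(1,-3,2)$ and $(-1,0,1)$ have positive inner product, so some symmetric positive definite matrix $W$ maps the first to the second. Write $r=(r',r_4)$. For large $M$, put

$$q'=M(1,-3,2)+(0,0,1),\qquad q=(q',-1),$$

$$r^\top Hr=(r'+r_4q')^\top W(r'+r_4q').$$

The kernel of $H$ is $\mathbb Rq$, and for large $M$ it contains no nonzero direction of the model.

The coordinates of $q$ sum to zero and $g^\top q=-1$, so $g_1,\dots,g_4$ are never all equal. Hence

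$$\min_ig_i<g^\top c<\max_ig_i .$$

Thus $c$ is never chosen as $b$, and it is never chosen as $a$ while $e_4\in A$. Condition (a) of Proposition 3.3 therefore holds with $\ell(r)=r_4$.

Let $\psi(r)=r_1+3r_4$, so that $\psi(q)=M-3>0$. This function equals $3$ at $e_4$, equals $1$ at $e_1$ and $c$, and vanishes at $0,e_2,e_3$. A step with $\psi(d)>0$ therefore either has $b=e_4$, or has

$$d=(d',0)\in\{e_1,\ e_1-e_2,\ e_1-e_3\}.$$

In the latter case, the values $g^\top u_v$ of all heavy vectors lie in an interval of length $\sigma$ containing zero. So $g=O(\sigma)$. Furthermore,

$$Hd=(Wd',\ q'^\top Wd'),\qquad q'^\top Wd'\le-M+O(1),$$

and $\alpha/\sigma$ lies between two positive constants. All these constants are independent of $M$. After the step, $g_1,g_2,g_3$ are still $O(\sigma)$, while $g_4/\sigma\to-\infty$ uniformly as $M\to\infty$. For large $M$, the next step has $b=e_4$.

Condition (b) of Proposition 3.3 follows, and Proposition 3.2 completes the proof. ∎

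## 5. Conclusions

On a simplex, identifying the optimal face and identifying the support amount to the same thing under strict complementarity. On other polytopes the second can fail on open sets of instances, so the inclusions (2.1) cannot be strengthened to say that the support is eventually constant, even generically. For AFW with exact line search, the simplex is the only combinatorial type that excludes this behavior, and drop steps can take up almost half of all iterations indefinitely. The known linear convergence of the objective values [10] is not affected.

We have not determined whether every polytope other than a simplex has $\tau>0$ without a projective change of coordinates. For AFW with exact line search, an exception would need to have only triangular two-dimensional faces and no face affinely equivalent to an $\ell_1$-ball of dimension at least three. For PFW, we have given examples but no characterization.

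## Appendix A. Auxiliary results

**Lemma A.1.** *Let $G$ be a polygon that is neither a triangle nor a parallelogram. Its vertices can be numbered consecutively as $w_0,\dots,w_{n-1}$, and affine coordinates can be chosen, so that*

- *$w_0=(0,0)$ and $w_1=(1,0)$;*
- *the first vertex of maximal ordinate is $w_t=(0,1)$;*
- *some $w_i$ with $1<i<t$ has abscissa at least one.*

*Proof.* Every consecutive numbering, in either orientation, determines $t\ge2$ and coordinates with the first two properties.

Suppose that $t=2$ for every numbering. Comparing $w_0,w_1,w_2,\dots$ with $w_1,w_0,w_{n-1},\dots$, we see that $w_2$ and $w_{n-1}$ both have maximal ordinate. Since $n\ge4$, they span an edge parallel to $w_0w_1$, and $n=4$. The same applies to every edge, so $G$ is a parallelogram, which was excluded.

So take a numbering with $t\ge3$, and suppose that the third property fails. Then $w_{t-1}=(a,b)$ with $0<a,b<1$. Consider the reverse numbering $w_t,w_{t-1},\dots,w_1,w_0,\dots$.

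The vertices farthest from the line $w_tw_{t-1}$ are those minimizing $(1-b)y_1+ay_2$. This function is positive at $w_1,\dots,w_t$ and zero at $w_0$. Hence its first minimizer $w=(c,e)$ comes after $w_1$ in the new order, and it satisfies $c\le0\le e\le1$.

The affine function

$$\varphi(y)=(1-e)y_1-c(1-y_2)$$

vanishes at $w_t$ and $w$, so the new abscissa is $\varphi/\varphi(w_{t-1})$. Finally,

$$\varphi(w_1)=(1-e)-c\ \ge\ (1-e)a-c(1-b)=\varphi(w_{t-1})>0 .$$

The new index of $w_1$ is $t-1\ge2$, so the reverse numbering has the third property. ∎

**Lemma A.2.** *Let $G$ be a polytope of dimension $m\ge3$ that is not a simplex. Then $G$ has two facets meeting in a face of dimension $m-2$, and a vertex contained in neither of them.*

*Proof.* By polarity, it suffices to find an edge of the polar polytope $G^\circ$ that is disjoint from some facet of $G^\circ$.

Every vertex of $G^\circ$ is missed by some facet. If each facet missed only one vertex, every vertex would lie outside the affine hull of the others, and $G^\circ$ would be a simplex. Thus some facet misses at least two vertices.

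The vertices it misses induce a connected graph. Indeed, from each of them, an edge path of increasing distance from the facet leads to the face at maximal distance, and the graph of that face is connected. Hence two of these vertices are adjacent. ∎
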